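# Certifying the Actions of Perfect-Knowledge Agents under Random Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal offers random incentives on $n$ arms to an agent who knows its own rewards and plays a best response. The rewards consistent with the first $t$ responses form the random polytope of Dogan, Shen and Aswani (2023). We ask how often this polytope fails to determine the next response. Counting constraints bounds the probability by $n(n-1)/(t+1)$. We prove the bound $O(n\log n/t)$, with an absolute constant, for every $t$, every reward vector, and all independent incentives with log-concave distribution functions. The order is tight for uniform incentives, and without log-concavity the quadratic order can occur. The bound holds even when estimating the rewards takes exponentially many rounds. We also show that, for smooth and possibly correlated incentives, the rescaled polytope converges to one generated by first-passage percolation, with rates given by the agent's substitution matrix. As a consequence, $O(n\log n\log T)$ audits suffice in expectation to record $T$ actions without error.

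## 1. Introduction

A principal who pays for actions has to know which actions were taken, and verifying them can be costly. When the agent maximizes a fixed reward plus the incentive, past responses may already imply the next one. Verification is then unnecessary, even though the rewards remain unknown.

Dogan, Shen and Aswani (2023), henceforth DSA, study such an agent. Their principal explores with independent uniform incentives and estimates the hidden rewards by any point of a feasibility polytope. They bound the radius of this polytope at rate $t^{-1/2}$, up to logarithms, with a constant exponential in the number of arms. We study what the same polytope implies about behavior, through two questions:

1. How likely is it that past responses leave the response to a new random incentive undetermined?
2. What is the limiting shape of the polytope, and how many observations are needed to describe it?

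### 1.1. Motivating Applications

**Monitoring medical adherence.** A provider that randomizes adherence payments must confirm the patient's behavior, for example by a pill count. If earlier counts imply the response to this week's offer, the count can be skipped.

**Verifying conservation contracts.** Payments for ecosystem services require field inspections. The number of inspections needed for an exact record depends on how often a new contract leaves the landowner's choice in doubt.

### 1.2. Main Contributions and Outline

***Finite-sample bound.*** Section 2 expresses the problem through shortest paths. Section 3 proves our main result, the bound $O(n\log n/t)$ for independent log-concave designs, and shows that log-concavity cannot be dropped.

***Limit shape.*** Section 4 identifies the limit of the polytope at scale $1/t$. The probability in the first question is asymptotic to $\Phi/t$, where $\Phi\le 2n\log_2 n$ for every smooth design. Uniform incentives with equal rewards give $\Phi\sim n\ln n$.

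***Auditing.*** Section 5 gives the error-free monitoring rule with the fewest audits and bounds their number.

Section 6 lists open questions. All proofs are in the Appendix.

### 1.3. Related Literature

***Learning from best responses.*** Scheid et al. (2024) and Zhang and Conitzer (2020) learn hidden rewards with adaptively chosen incentives or prices. Our incentives are independent draws. For such data, Balcan et al. (2014) and Fatemi et al. (2026) show that suitable estimators mispredict with probability $O(n/t)$, the former up to logarithms. These guarantees do not tell the principal which predictions are correct. Zadimoghaddam and Roth (2012) keep an interval for each pair of goods, at a sample cost quadratic in $n$.

***Selective prediction.*** Our quantity is the mass of the disagreement region in active learning and selective classification (Cohn et al. 1994, El-Yaniv and Wiener 2010, Hanneke 2016). The compression argument of that literature gives $n(n-1)/(t+1)$ here. We know of no earlier subquadratic bound. We use Efron's (1965) exchangeability identity and the support-counting idea of scenario optimization (Campi and Garatti 2008).

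***Random polytopes and shortest paths.*** With Gumbel incentives, the constraints are those of Dempster's (1972) polytopes. Jacob et al. (2021) describe these by shortest paths, as we do in Lemma 1. Edges that are themselves shortest paths are called essential (McGeoch 1995). With exponential lengths, their number is of order $n\log n$ in the complete graph (see Janson 1999) and in dense, nearly regular expanders (Frieze and Pegden 2021). We need arbitrary symmetric, nonincreasing hazard rates. Our proof for that case adapts the random subsets of Bourgain's (1985) embedding, as used by Linial et al. (1995).

### 1.4. Mathematical Notation

The arms are $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. Vectors are boldfaced, $\mathbf e_i$ is a unit vector, $x_+=\max\{x,0\}$, and $H_k=\sum_{i\le k}1/i$. Edge lengths and distances may equal $+\infty$.

## 2. The Repeated Game and the Principal's Polytope

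### 2.1. The Repeated Game with Random Incentives

The agent's rewards $\mathbf s^0\in\mathbb R^n$ are hidden and normalized by $s^0_1=0$. The incentive vectors $\boldsymbol\pi_1,\boldsymbol\pi_2,\dots$ are i.i.d. from a distribution with a density, called the *design*. In round $\tau$ the agent chooses the almost surely unique *winner*
$$j_\tau=\arg\max_a\,(s^0_a+\pi_{\tau,a}).$$
The rewards consistent with $t$ rounds form the polyhedron
$$P_t=\{\mathbf s: s_1=0,\ \ s_{j_\tau}+\pi_{\tau,j_\tau}\ge s_a+\pi_{\tau,a}\ \text{ for all } a\in\mathcal A,\ \tau\le t\}.$$
DSA also intersect $P_t$ with a known box. Doing so can only reduce the ambiguity that we bound.

**Definition 1.** Round $t+1$ is *open* if $P_{t+1}\ne P_t$. Its probability of being open is $\rho_t$.

Equivalently, a round is open when two vectors in $P_t$ have different strict best responses to $\boldsymbol\pi_{t+1}$. In every other round, the past determines the action.

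### 2.2. Open Rounds and Shortest Paths

The *gap* of a challenger $i\ne j_\tau$ is
$$g_{\tau,i}=(s^0_{j_\tau}+\pi_{\tau,j_\tau})-(s^0_i+\pi_{\tau,i})>0.$$
Give the directed edge $j\to i$ the length $X_t(j,i)=\min\{g_{\tau,i}:\tau\le t,\ j_\tau=j\}$, and let $D_t$ be the shortest-path distance. An edge is *essential* if it is strictly shorter than every other path with the same start and end. Let $N_t$ count the rounds $\tau\le t$ whose deletion enlarges $P_t$.

**Lemma 1.** *Almost surely:*

1. $\sup_{\mathbf s\in P_t}(s_i-s_j)=s_i^0-s_j^0+D_t(j,i)$.
2. *Round $t+1$ is open exactly when $g_{t+1,i}<D_t(j_{t+1},i)$ for some $i\neq j_{t+1}$.*
3. *The facets of $P_t$ correspond to the essential edges, and $N_t$ counts the rounds that supply them.*

*Moreover, $\rho_t$ is nonincreasing, and*
$$\rho_t=\frac{\mathbb E N_{t+1}}{t+1}\le\frac{n(n-1)}{t+1}.$$

To improve on this count, we use an inequality for random lengths whose law is the same in both directions.

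**Proposition 1.** *For $u\ne v$, let $\Lambda_{uv}=\Lambda_{vu}:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\Lambda_{uv}(0)=0$. Give the directed edges independent lengths with $\mathbb P(Y_{uv}>x)=e^{-\Lambda_{uv}(x)}$, and let $d$ be the resulting distance. Then*
$$\sum_{u\ne v}\mathbb E\,\Lambda_{uv}(d(u,v))\le 2n\log_2 n.$$

This does not apply directly to $X_t$. One round supplies $n-1$ edges, and the two directions of an edge can have very different laws. For instance, an arm that is never chosen has incoming edges only. The next section overcomes both difficulties.

## 3. Finite-Sample Analysis

**Assumption 1.** *The incentives of different arms are independent, and each has a density and a log-concave distribution function.*

The marginals may differ across arms. The assumption covers the uniform design of DSA, and normal, exponential and Gumbel designs (Bagnoli and Bergstrom 2005).

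Let $F_a$ be the distribution function of $s_a^0+\pi_a$. Then $F=\prod_aF_a$ is the distribution function of the winning total, which we call the *level*. Define $b_0=\infty$ and $F(b_k)=2^{-k}$ for $k\ge1$. The *windows* are $W_k=(b_{k+1},b_k]$. For $z\in W_k$, define the scale $\sigma(z)=z-b_{k+2}$, so that
$$F(z-\sigma(z))\ge F(z)/4.\tag{1}$$

Take three independent batches of rounds, each of Poisson size with mean $\lambda$. Let $D$ be the distance from all three batches and $D'$ the distance from the first two. Put $R(j,v)=D'(j,v)+D'(v,j)$. A fresh round has winner $J$, level $Z$ and gaps $g_i$.

Propositions 2–4 hold under Assumption 1. Together they cover every way in which the fresh round can be open.

**Proposition 2.**
$$\mathbb P\big(\exists i:\ g_i\le\sigma(Z)/2,\ g_i<D(J,i)\big)\le \frac{8n\log_2n}{\lambda}.$$

Gaps below the scale $\sigma$ behave symmetrically up to a constant factor, so Proposition 1 controls them. For larger gaps we route all paths through one arm, the *hub*.

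**Proposition 3.** *There is an arm $o$, determined by the first two batches, such that*
$$\mathbb P\big(R(J,o)>\sigma(Z)/2\big)\le\frac{256\,n\log_2n+16}{\lambda}.$$

**Proposition 4.** *For this arm $o$,*
$$\mathbb P\big(R(J,o)\le\sigma(Z)/2,\ \exists i:\ \sigma(Z)/2<g_i<D(J,i)\big)\le\frac{4(n-1)}{\lambda}.$$

When the winner is close to the hub, a distant challenger matters only if it almost improves the hub's shortest-path tree. That tree has at most $n-1$ edges. Adding the three bounds gives our main result.

**Theorem 1 (Finite-Sample Certification Bound).** *Under Assumption 1, for every $\mathbf s^0$ and every $t\ge1$,*
$$\rho_t\le\frac{3300\,n\log_2 n}{t}.$$

**Remark 1.** The bound does not involve the range of the incentives or the probability that any arm is chosen. We have not optimized the constant. Numerically, it improves on Lemma 1 only when $n$ is in the tens of thousands. The asymptotic bound in Theorem 2 improves on Lemma 1 for all $n\ge7$.

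Independence alone is not enough.

**Proposition 5.** *For every even $n$, there are a design with independent coordinates and bounded densities, and a time $t$, such that $\mathbf s^0=\mathbf 0$ gives $\rho_t\ge n^2/(22(t+1))$.*

## 4. Limit Shape of the Polytope

Let $p_j(\mathbf s)$ be the probability that an agent with rewards $\mathbf s\in\mathbb R^n$ chooses $j$. For $i\ne j$, define the *substitution rate* $w_{ji}=-\partial p_j(\mathbf s^0)/\partial s_i\ge0$.

**Assumption 2.** *The map $\mathbf p$ is continuously differentiable near $\mathbf s^0$, and the graph of pairs with $w_{ji}>0$ is connected.*

Correlated incentives are allowed here. For independent incentives with bounded densities $f_a=F_a'$,
$$w_{ji}=\int f_jf_i\prod_{a\ne i,j}F_a\,dz,\tag{2}$$
which is continuous in the rewards. In particular, the design of DSA satisfies Assumption 2, because its incentive range exceeds the range of the rewards.

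**Theorem 2 (Limit Shape).** *Under Assumption 2, $w_{ji}=w_{ij}$. Let $d$ be the distance generated by independent exponential lengths with rates $w_{ji}$ on the directed edges, where rate zero means infinite length. Then $tD_t$ converges in distribution to $d$. The quantity $t\rho_t$ and the expected number of facets of $P_t$ both converge to*
$$\Phi=\sum_{j\ne i}w_{ji}\,\mathbb E\,d(j,i)\le 2n\log_2n.$$

By Lemma 1, the limit of $t(P_t-\mathbf s^0)$ is the polytope $\{\mathbf x:x_1=0,\ x_i-x_j\le d(j,i)\}$. The exact rate of the DSA estimator's worst-case error is therefore $1/t$.

The design in Proposition 5 can be chosen to satisfy Assumption 2. Thus a quadratic phase can occur for a smooth design, but it cannot persist.

**Example 1 (Theorem 1 is tight).** Take equal rewards and uniform incentives on $[0,1]$. By (2), every rate is $w=1/(n-1)$. While $k$ arms have been reached from $j$, the next one is reached at rate $k(n-k)w$. A given arm $i\neq j$ is still unreached with probability $(n-k)/(n-1)$. Hence $\mathbb E\,d(j,i)=H_{n-1}$, and
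$$\lim_{t\to\infty}t\rho_t=nH_{n-1}.$$

**Example 2 (Certification precedes estimation).** Keep the same design, with $\mathbf s^0=(0,\dots,0,-1/4)$. Raising $s_n$ by $1/8$ changes a response only if all other totals are at most $7/8$. This has probability $(7/8)^{n-1}$. Exponentially many rounds are therefore needed before the diameter of $P_t$ is likely to fall below $1/8$. Yet by Theorem 1, after $O(n\log n/\varepsilon)$ rounds the next response is determined with probability at least $1-\varepsilon$.

## 5. Principal's Auditing Framework

Suppose now that the principal sees an action only by auditing that round. A deterministic monitoring rule is *exact* if it records the true action at the end of each round, for every reward vector and every incentive sequence without ties. Algorithm 1 applies the selective sampling principle of Cohn et al. (1994).

**Algorithm 1: Principal's Auditing Rule**

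1. Set $\Delta(j,j)=0$ and $\Delta(j,i)=+\infty$ for $i\ne j$.
2. In each round $t=1,\dots,T$, offer $\boldsymbol\pi_t$.
   - If some $j$ satisfies $\pi_{t,j}-\pi_{t,i}\ge\Delta(j,i)$ for all $i$, record $j$.
   - Otherwise, audit and record the observed arm $j$. Set $\Delta(j,i)\leftarrow\min_a\{\pi_{t,j}-\pi_{t,a}+\Delta(a,i)\}$ for all $i$. Then set $\Delta(u,i)\leftarrow\min\{\Delta(u,i),\Delta(u,j)+\Delta(j,i)\}$ for all $u,i$.

Each round takes $O(n^2)$ operations.

**Corollary 1 (Number of Audits).** *Algorithm 1 is exact, and every exact rule audits all the rounds that it audits. Its expected number of audits is at most $1+3300\,n\log_2n\,(1+\ln T)$ under Assumption 1. Under Assumption 2, this number is $(\Phi+o(1))\ln T$ as $T\to\infty$.*

## 6. Conclusion and Future Directions

For independent log-concave incentives, $O(n\log n)$ past rounds in expectation carry all the information in the principal's polytope, however many rounds have been played. The next action is undetermined with probability $O(n\log n/t)$, and this order cannot be improved.

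Two questions remain open. The first is whether $\Phi\le nH_{n-1}$ always holds, which would make Example 1 exactly extremal. The second is whether Theorem 1 extends to correlated log-concave designs, for which we have only the asymptotic bound.

## Appendix A. Proofs of All Results

### A.1. Results in Section 2

**Proof of Lemma 1.** With $\mathbf x=\mathbf s-\mathbf s^0$, the constraints read $x_i-x_j\le X_t(j,i)$. Summing along a path gives $x_i-x_j\le D_t(j,i)$. Conversely, for any $M>0$, the vector $\min\{D_t(j,\cdot),M\}$ satisfies every constraint, and it can be shifted so that $x_1=0$. Letting $M\to\infty$ proves part 1, and part 2 follows.

Applying part 1 with one edge deleted shows that a constraint is irredundant exactly when its edge is essential. The point $\mathbf x=\mathbf 0$ is interior, so these constraints are the facets and they determine $P_t$. Almost surely, each finite $X_t(j,i)$ is attained in a single round. Deleting a round therefore enlarges $P_t$ exactly when it supplies an essential edge. This proves part 3 and gives $N_t\le n(n-1)$.

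Additional data only decrease distances, so $\rho_t$ is nonincreasing by part 2. Finally, by exchangeability, each of the first $t+1$ rounds is counted in $N_{t+1}$ with probability $\rho_t$. ∎

**Proof of Proposition 1.** We may assume that every $\Lambda_{uv}$ is strictly increasing and unbounded. Indeed, replace $Y_{uv}$ by $\min\{Y_{uv},E_{uv}/\varepsilon\}$, with independent standard exponentials $E_{uv}$. This adds $\varepsilon x$ to $\Lambda_{uv}(x)$. The distances increase to $d$ as $\varepsilon\downarrow0$, so the general case follows by monotone convergence.

*Step 1: one source set.* Fix a nonempty $Q\subseteq\mathcal A$ and let $\phi_Q(v)=\min_{q\in Q}d(q,v)$. For an edge $u\to v$, let $\delta$ be the value of $(\phi_Q(v)-\phi_Q(u))_+$ when this edge is deleted. Then $\delta$ is independent of $Y_{uv}$. Shortest paths to $u$ do not use this edge, so
$$(\phi_Q(v)-\phi_Q(u))_+=\min\{Y_{uv},\delta\}.$$
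Since $\Lambda_{uv}(Y_{uv})$ is standard exponential,
$$\mathbb E\,\Lambda_{uv}\big((\phi_Q(v)-\phi_Q(u))_+\big)=\mathbb E\big[1-e^{-\Lambda_{uv}(\delta)}\big]=\mathbb P(Y_{uv}<\delta).\tag{3}$$
On the event $Y_{uv}<\delta$, every shortest path from $Q$ to $v$ ends with $u\to v$. This holds for at most one $u$, and for none if $v\in Q$. Summing (3) and using $\Lambda_{uv}=\Lambda_{vu}$ gives
$$\sum_{\{u,v\}}\mathbb E\,\Lambda_{uv}\big(|\phi_Q(u)-\phi_Q(v)|\big)\le n-|Q|.\tag{4}$$

*Step 2: undirected lengths.* Run Dijkstra's algorithm from $Q$. When a vertex is settled, reveal the lengths of its edges to unsettled vertices. Each unordered pair is examined once. The law of $\phi_Q$ is therefore unchanged if we impose $Y_{vu}=Y_{uv}$.

Each term of (4), and each term of the desired sum, depends on a single source set. We may thus work in this undirected model, where $d$ is a metric. There $|\phi_Q(u)-\phi_Q(v)|\le d(u,v)$, so concavity and (4) give
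$$\sum_{\{u,v\}}\mathbb E\left[\frac{\Lambda_{uv}(d(u,v))}{d(u,v)}\,|\phi_Q(u)-\phi_Q(v)|\right]\le n-|Q|.\tag{5}$$

*Step 3: random source sets.* Put each vertex in $Q$ independently with probability $1-e^{-\tau}$. Define both sides of (5) as zero when $Q$ is empty. The right side has mean $n(e^{-\tau}-e^{-n\tau})$, whose integral against $d\tau/\tau$ on $(0,\infty)$ is $n\ln n$.

Now fix the metric. We have
$$|\phi_Q(u)-\phi_Q(v)|\ge\int_0^{d(u,v)/2}\mathbb 1\{Q\text{ meets exactly one of the balls of radius }x\text{ around }u\text{ and }v\}\,dx.$$
The two balls are disjoint. If their sizes are $a$ and $b$, the event has probability $e^{-\tau a}+e^{-\tau b}-2e^{-\tau(a+b)}$. Its integral against $d\tau/\tau$ is
$$\ln\frac{(a+b)^2}{ab}\ge 2\ln2.$$
Integrating (5) therefore yields
$$\ln2\sum_{\{u,v\}}\mathbb E\Lambda_{uv}(d(u,v))\le n\ln n.$$
The sum over ordered pairs is twice as large. ∎

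### A.2. Results in Section 3

Where $F_a>0$, let $h_a$ be the right derivative of $\ln F_a$. By Assumption 1, $h_a$ is nonincreasing. Integrals below are over levels at which $F>0$. We use three consequences of independence.

**(a)** The pair $(J,Z)$ has density $F(z)h_j(z)$.

**(b)** Given $(J,Z)=(j,z)$, the gaps are independent, with $\mathbb P(g_i>x)=F_i(z-x)/F_i(z)$.

**(c)** The density of winner $j$ at level $z$, together with runner-up $v$ at level $y<z$, is
$$f_j(z)f_v(y)\prod_{a\ne j,v}F_a(y)\ \ge\ F(y)h_j(z)h_v(y).$$
Hence
$$\mathbb P(\text{winner }j,\text{ runner-up }v,\ g_v\le x)\ge\int F(y)h_v(y)\int_y^{y+x}h_j(z)\,dz\,dy.\tag{6}$$

The next lemma removes the dependence between edges of the same round.

**Lemma 2.** *From each round of some Poisson batches, keep at most one edge, independently across rounds, and record a length no smaller than its gap. Let $\Lambda$ be as in Proposition 1, and let $c>0$. Suppose that the expected number of kept edges $j\to v$ with recorded length at most $x$ is at least $c\Lambda_{jv}(x)$, for all $j\ne v$ and all $x$. Then the distance $\bar D$ from any data containing these batches satisfies*
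$$\sum_{j\ne v}\mathbb E\Lambda_{jv}(\bar D(j,v))\le \frac{2n\log_2n}{c}.$$

*Proof.* Kept edges for distinct ordered pairs form independent Poisson processes. The shortest kept edge $j\to v$ exceeds $x$ with probability at most $e^{-c\Lambda_{jv}(x)}$. These lengths can therefore be coupled below the lengths of Proposition 1 for $c\Lambda$. Then $\bar D\le d$, and the claim follows. ∎

**Proof of Proposition 2.** Define
$$\Lambda_{ji}(x)=\int_0^x\!\!\int F(z-g)h_j(z)h_i(z)\,dz\,dg.$$
This is symmetric in $j$ and $i$. It is concave in $x$, because $F(z-g)$ is nonincreasing in $g$.

Substitute $y=z-g$ in (6) and use $h_i(z-g)\ge h_i(z)$. This shows that $\Lambda_{ji}(x)$ is at most the left side of (6) with $v=i$. Keeping the runner-up edges of the first batch, Lemma 2 gives
$$\sum_{j\ne i}\mathbb E\Lambda_{ji}(D(j,i))\le \frac{2n\log_2n}{\lambda}.$$

By (a) and (b), the density of $(J,Z,g_i)$ at $(j,z,g)$ is $F(z)h_j(z)f_i(z-g)/F_i(z)$. If $g\le\sigma(z)/2$, then (1) gives $F(z)\le4F(z-2g)$. The density is then at most
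$$4F(z-2g)\,h_j(z-g)\,h_i(z-g).$$
Integrate over $z$ and over $g<D(j,i)$. Given the batches, the pair $(j,i)$ contributes at most $4\Lambda_{ji}(D(j,i))$. Summing over pairs and taking expectations proves the claim. ∎

**Proof of Proposition 3.** For $k\ge0$, define
$$m_j^k=\int_{W_k}h_j,\qquad I_j^k(x)=\int_{W_k\cap(-\infty,\,b_{k+1}+x]}h_j.$$
Then $\sum_jm_j^k=\ln2$, and each $I_j^k$ is concave. For $k\ge1$, let $\ell_k=b_k-b_{k+1}$. These widths are nonincreasing in $k$, because $\ln F$ is concave. Concavity of $I_j^k$ gives
$$I_j^k(x)\ge m_j^k\min\{1,x/\ell_k\}.\tag{7}$$

*Step 1: edges from a window to the window below.* Keep the runner-up edges of the first batch. For $y\in W_{k+1}$, we have $F(y)\ge2^{-k-2}$ and $\int_y^{y+x}h_j\ge I_j^k(x)$. By (6), the expected number of kept edges $j\to v$ of length at most $x$ is at least
$$\lambda\sum_k2^{-k-2}m_v^{k+1}I_j^k(x).$$

*Step 2: edges in the opposite direction.* Consider a round of the second batch with winner $j$ and level $y\in W_{k+1}$. By (b) and monotonicity of $h_v$,
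$$\mathbb P(g_v>x\mid j,y)\le e^{-xh_v(b_{k+1})}\le e^{-I_v^k(x)}.$$
We can therefore construct conditionally independent variables $\tilde g_v\ge g_v$, for $v\ne j$, with survival functions $e^{-I_v^k}$. If any is finite, keep the edge to the arm with the smallest $\tilde g_v$, and record that length.

Since $\sum_aI_a^k\le\ln2$, arm $v$ is selected with length at most $x$ with probability
$$\int_0^x\exp\Big(-\sum_{a\ne j}I_a^k(g)\Big)\,dI_v^k(g)\ge\frac{I_v^k(x)}2.$$
By (a), the expected number of these edges $j\to v$ is at least $\lambda\sum_k2^{-k-3}m_j^{k+1}I_v^k(x)$.

*Step 3: adjacent windows are close on average.* Steps 1 and 2 allow us to apply Lemma 2 with $c=\lambda/8$ and the symmetric functions
$$\Lambda^\circ_{jv}=\sum_k2^{-k}\big(m_v^{k+1}I_j^k+m_j^{k+1}I_v^k\big).$$
Put
$$B_k=2^{-k}\sum_{j,v}m_v^{k+1}I_j^k(R(j,v)),\qquad B=\sum_kB_k.$$
Each $I_j^k$ is subadditive and $R(j,j)=0$, so $B\le\sum_{j\ne v}\Lambda^\circ_{jv}(D'(j,v))$. Hence
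$$\mathbb EB\le\frac{16n\log_2n}{\lambda}.\tag{8}$$

*Step 4: choosing the hub.* Fix the first two batches and let $\beta=B+1/\lambda$. We show that some arm $o$ satisfies
$$\mathbb P\big(R(J,o)>\sigma(Z)/2\mid\text{first two batches}\big)\le16\beta.\tag{9}$$
This is trivial if $\beta>1/10$. Otherwise, let $K\ge1$ be the largest integer with $2^K\beta\le1/5$. Then $\mathbb P(Z\le b_K)=2^{-K}<10\beta$.

Draw independent arms $O_1,\dots,O_K$ with $\mathbb P(O_k=v)=m_v^k/\ln2$. Define
$$S=\sum_{k=1}^{K-1}\min\Big\{1,\frac{R(O_k,O_{k+1})}{\ell_k}\Big\},\qquad M=\sum_{k=0}^{K-1}2^{-k}\sum_jI_j^k\big(2R(j,O_{k+1})\big).$$
By (7) and by $I_j^k(2x)\le2I_j^k(x)$, the expectations over these draws satisfy
$$\mathbb ES\le\frac{2^{K-1}B}{(\ln2)^2}<\frac14,\qquad\mathbb EM\le\frac{2B}{\ln2}<3\beta.$$
By Markov's inequality, some realization has both $S<1/2$ and $M<6\beta$. Fix it and set $o=O_K$.

By (a), the probability that $Z\in W_k$ and $Z-b_{k+1}<2R(J,O_{k+1})$ for some $k<K$ is at most $M$. Outside this event and the event $Z\le b_K$, let $k<K$ be the index with $Z\in W_k$. No term of $S$ is truncated, because $S<1$. The triangle inequality and the monotonicity of the widths give
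$$R(J,o)\le R(J,O_{k+1})+\sum_{k<q<K}R(O_q,O_{q+1})\le\frac{Z-b_{k+1}}2+\ell_{k+1}S\le\frac{\sigma(Z)}2.$$
This proves (9). To make the choice measurable, take the lowest-indexed arm minimizing the left side of (9). Taking expectations and using (8) completes the proof. ∎

**Proof of Proposition 4.** Condition on all three batches. Write $\phi_i=D(o,i)$ and $R_j=R(j,o)$. Define
$$q(j,z)=\mathbb P\big(\exists i\ne j:\ \phi_j+g_i<\phi_i\ \big|\ J=j,\ Z=z\big),\qquad V=\sum_j\int F(z)h_j(z)q(j,z)\,dz.$$
Thus $V$ is the probability that a fresh round shortens some distance from $o$.

Fix $(j,z)$ with $R_j\le\sigma(z)/2$. Since $D\le D'$, the value $\phi_j$ is finite, and
$$D(j,i)\le D(j,o)+\phi_i\le R_j+\phi_i-\phi_j.$$
The event in the proposition therefore requires $R_j<g_i<R_j+\phi_i-\phi_j$ for some $i$.

For each $i$, conditioning on $g_i>R_j$ can only increase the probability of this interval. By (b), the conditional law of $g_i-R_j$ is the law of the gap at level $z-R_j$. The gaps are independent, so the event has probability at most $q(j,z-R_j)$ given $(j,z)$.

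By (1) and monotonicity of $h_j$,
$$F(z)h_j(z)\le4F(z-R_j)h_j(z-R_j).$$
The shift $R_j$ does not depend on $z$. Integrating over $z$ and summing over $j$ therefore bounds the probability of the event by $4V$.

It remains to bound $\mathbb EV$. The Mecke formula (Last and Penrose 2017, Theorem 4.1) states that a Poisson process $\eta$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{x\in\eta}G(x,\eta\setminus\{x\})=\int\mathbb E\,G(x,\eta)\,\nu(dx)$$
for nonnegative measurable $G$. Apply it to the third batch, conditionally on the first two, which fix $o$. It shows that $\lambda\mathbb EV$ is the expected number of third-batch rounds whose deletion increases some $D(o,i)$. A shortest-path tree from $o$ uses at most $n-1$ rounds, and deleting any other round leaves these distances unchanged. Hence $\mathbb EV\le(n-1)/\lambda$. ∎

**Proof of Theorem 1.** Take $\lambda=t/6$, and let $N$ be the total size of the three batches. By Lemma 1 and Propositions 2–4,
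$$\mathbb E\rho_N\le\frac{264\,n\log_2n+4n+12}{\lambda}\le\frac{274\,n\log_2n}{\lambda}.$$
Since $\mathbb EN=t/2$, Markov's inequality gives $\mathbb P(N\le t)\ge1/2$. As $\rho$ is nonincreasing, $\rho_t\le2\,\mathbb E\rho_N\le3288\,n\log_2n/t$. ∎

**Proof of Proposition 5.** Split the arms into sets $A$ and $A'$ of size $m=n/2$. Choose a base value for each arm and a level $z_{ji}$ for each $(j,i)\in A\times A'$. Space all these numbers at least $4$ apart, with every base value below every level.

Let $\alpha=1/(4m^2)$. Independently across arms:

- arm $j\in A$ receives each of the $m$ values $z_{ji}+1$ with probability $\alpha$;
- arm $i\in A'$ receives each of the $m$ values $z_{ji}$ with probability $\alpha$;
- with the remaining probability, an arm receives its base value.

Add independent uniform noise on $[0,1/2]$ to every incentive. Call $(j,i)$ *matched* in a round if both arms use the level $z_{ji}$. Their totals then differ by at most $3/2$. Any other two totals differ by more than $2$.

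Every edge of length at most $2$ thus comes from a matched pair and runs from $A$ to $A'$. Two such edges cannot be concatenated. Consequently, $D_t(j,i)>2$ if $(j,i)$ has never been matched. For $t=\alpha^{-2}-1$, this happens with probability $(1-\alpha^2)^t\ge1/e$.

In round $t+1$, the pair $(j,i)$ is matched while all other arms use their base values with probability
$$\alpha^2(1-m\alpha)^{n-2}\ge\alpha^2/2.$$
If the pair was never matched before, this round is open. These events are disjoint across the $m^2$ pairs, so
$$\rho_t\ge\frac{m^2\alpha^2}{2e}=\frac{n^2}{8e(t+1)}>\frac{n^2}{22(t+1)}.$$
Finally, mix each marginal, with a sufficiently small weight, with the uniform distribution on an interval containing all the values. This preserves the strict inequality and, by (2), ensures Assumption 2. ∎

### A.3. Results in Sections 4 and 5

**Proof of Theorem 2.** Ties have probability zero, so $\mathbf p$ is the gradient of
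$$\mathbf s\mapsto\mathbb E\big[\max_a(s_a+\pi_a)-\max_a\pi_a\big].$$
Its Jacobian is continuous near $\mathbf s^0$ and hence symmetric. This gives $w_{ji}=w_{ij}$.

Fix finite numbers $y_{ji}\ge0$. A round has winner $j$ and satisfies $g_i>y_{ji}/t$ for all $i\ne j$ with probability
$$p_j\Big(\mathbf s^0+\sum_{i\ne j}\frac{y_{ji}}t\mathbf e_i\Big)=p_j(\mathbf s^0)-\frac1t\sum_{i\ne j}w_{ji}y_{ji}+o(1/t).\tag{10}$$
Summing over $j$ and raising to the power $t$ gives
$$\mathbb P\big(tX_t(j,i)>y_{ji}\text{ for all }j\ne i\big)\to\exp\Big(-\sum_{j\ne i}w_{ji}y_{ji}\Big).$$
So $tX_t$ converges in distribution on $[0,\infty]^{n(n-1)}$ to the stated exponential lengths. Distances are continuous on this space, which gives $tD_t\Rightarrow d$. The limit is finite by connectivity.

In the limit, finite path lengths almost surely have no ties, and each infinite edge is bypassed by a finite path. The number of essential edges is therefore almost surely continuous at the limit. It is also bounded, so its expectation converges.

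By (3) with $Q=\{j\}$, the limiting edge $j\to i$ is essential with probability $w_{ji}\mathbb E\,d(j,i)$. This is also true when $w_{ji}=0$. Hence the expected number of facets converges to $\Phi$. Proposition 1 gives $\Phi\le2n\log_2n$.

It remains to compare rounds with facets. Fix $y>0$. By (10) and inclusion–exclusion, a round has two gaps at most $y/t$ with probability $o(1/t)$. With probability tending to one, none of the first $t$ rounds does so.

Essential edges have length at most $\max_{j,i}D_t(j,i)$, and $t\max_{j,i}D_t(j,i)$ is tight. With probability tending to one, distinct essential edges therefore come from distinct rounds. On this event, $N_t$ equals the number of facets. Both counts are bounded, so $\mathbb EN_t\to\Phi$. Lemma 1 now gives $t\rho_t\to\Phi$. ∎

**Proof of Corollary 1.** We show by induction that, after round $t$,
$$\Delta(j,i)=\sup_{\mathbf s\in P_t}(s_i-s_j).$$
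If the test succeeds for $j$, then $j$ is a best response throughout $P_{t-1}$. It is therefore the true action, and $P_t=P_{t-1}$. If the test fails, the round is open and is audited. All new constraints are edges leaving the observed winner, and a shortest path uses at most one of them. The two updates thus restore the identity.

Algorithm 1 is therefore exact and audits precisely the open rounds. In an open round, two interior points of $P_{t-1}$ produce the same past actions but different current actions. A rule that does not audit cannot distinguish them, so it is not exact.

The expected number of audits is $\sum_{t=0}^{T-1}\rho_t$. The two estimates follow from Theorems 1 and 2. ∎
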